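# A TRANSFORMATION DENSITY ESTIMATOR WITH OPTIMAL MODERATE DEVIATION EXPONENTS UP TO THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Marron and Ruppert showed that, under a positivity condition, a data-based transformation estimates a twice differentiable density on $[0,1]$ with error $O_P(n^{-2/5})$ along every sequence of points. Many estimators are now known to share this rate. We ask how unlikely such an estimator can make an error of larger order, and we find the best exponent, including its constant. The density is assumed to be $x^{a_0}(1-x)^{a_1}e^{\psi(x)}$, where $\sup|\psi^{(k)}|$ is strictly below a known bound for some $k\ge2$. Each $a_i$ lies in $(-1,(k-1)(2k+1))$ and is either known or interior to a known compact subinterval. The transformation is selected by maximum likelihood, and the estimate is a probability density. Among all estimators that attain its rate uniformly, it has the smallest probabilities of moderate errors, to first order in the logarithm. This holds at each density, along each sequence of points, and for each relative error size that tends to 0 more slowly than the rate. By this criterion, boundary kernel estimators with bandwidths of the usual order have efficiency zero at smooth positive densities.

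*Key words and phrases:* Bahadur efficiency, boundary effects, data transformations, empirical processes, maximum likelihood, moderate deviations, pole at boundary.

---

**1. Introduction.** Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$. An ordinary kernel estimate of $f$ is badly biased near 0 and 1. Marron and Ruppert (1994) correct this by transforming the data, smoothing with reflection, and transforming back. Their main result (Theorems 4 and 5 of the 1993 report, whose numbering we follow) is that the resulting density $\tilde f$ satisfies

$$\tilde f(x_n)=f(x_n)+O_P(n^{-2/5})\quad\text{for every sequence }\{x_n\}\subset[0,1].\tag{1.1}$$

For their Algorithm D they assume that $f$ has two bounded derivatives and that the cubic matching $f$ and $f'$ at both endpoints is positive. For poles they give separate algorithms with preliminary theory, and they ask whether the choice of algorithm can be automated.

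The rate in (1.1) is the minimax rate, and boundary kernels and local polynomials also attain it. Thus (1.1) does not distinguish between these methods. It says that an error of size $t_n\gg n^{-2/5}$ has probability tending to 0, but not how quickly. In this article we show that there is a best possible speed, and that one transformation estimator achieves it for all such $t_n\to0$ at once.

The simplest case shows the form of the result. Suppose it is known that $f>0$ and $\sup|(\log f)''|<L$, and suppose that $f$ happens to be uniform or truncated exponential. If $t_n\to0$ and $n^{2/5}t_n\to\infty$, then our estimator $\hat f$ satisfies

$$-\log\Pr\Big\{\Big|\log\frac{\hat f(x)}{f(x)}\Big|\ge t_n\Big\}\sim \Theta\, n f(x)L^{-1/2}t_n^{5/2},\qquad 
\Theta\approx\begin{cases}0.764,&0<x<1,\\ 0.133,&x=0,1.\end{cases}\tag{1.2}$$

No estimator that satisfies (1.1) uniformly over such densities has a larger $\Theta$. Boundary kernel estimators with bandwidth of order $n^{-1/5}$ have $\Theta=0$. Our general results allow any integer smoothness $k\ge2$, points that move with $n$, and poles or zeros of unknown order at the endpoints, within the range of Condition 1 below.

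We assume that $L$ is known and that $f$ has no interior zeros. Marron and Ruppert assume neither. Theorem 4 shows that an exponent of the order in (1.2) is impossible for an estimator that attains the rate uniformly for every $L$. Theorem 5 shows that a preliminary test recovers (1.1) at every density covered by their theorem.

Section 2 defines the estimator, and Section 3 gives the main results. Section 4 treats smooth positive densities and makes the comparison with kernel methods. Section 5 treats poles and zeros, and Section 6 describes related work. The Appendix contains the proofs.

**2. Transformations selected by likelihood.** If $g$ is an increasing map of $[0,1]$ onto itself and $Y=g(X)$, then $f(x)=f_Y(g(x))g'(x)$. Marron and Ruppert choose $g$ to flatten $f_Y$ at the endpoints. We use a family rich enough to flatten $f_Y$ everywhere. We then estimate $f_Y$ by the constant 1, so no kernel smoothing remains to be done. The family is specified by $k$, a number $L>0$, and two sets of exponents.

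**Condition 1.** *The integer $k$ is at least 2, and $A_0,A_1$ are compact intervals, possibly single points, contained in $(-1,(k-1)(2k+1))$.*

For $k=2$ the permitted range is $(-1,5)$. Put $\iota_i=0$ if $A_i$ is a point and $\iota_i=1$ otherwise. We call $A_0=A_1=\{0\}$ the *regular case*. The point of estimation $x$ ranges over $[0,1]$ in the regular case and over $(0,1)$ otherwise.

Let $\Phi$ be the convex set of functions

$$\varphi(y)=a_0\log y+a_1\log(1-y)+\psi(y),\qquad a_i\in A_i,\quad |\psi^{(k)}|\le L.\tag{2.1}$$

Throughout, a bound on a $k$th derivative means that the $(k-1)$th derivative is absolutely continuous and that the bound holds almost everywhere. Let $P_n$ be the empirical measure.

**Algorithm L—selection of the transformation by Likelihood**

(1) Let $\hat\varphi$ maximize $P_n\varphi-\int_0^1e^{\varphi}$ over $\Phi$.

(2) Let $\hat g(x)=\int_0^xe^{\hat\varphi}$, and estimate $f$ by $\hat f=\hat g'$.

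We show in the Appendix that for $n\ge k$ the maximizer almost surely exists, is unique, and has $\hat g(1)=1$. Hence $\hat f$ is the maximum likelihood estimate among densities whose logarithm is in $\Phi$. The form of the criterion is due to Silverman (1982). The family includes the beta distribution functions with exponents in $A_0$ and $A_1$.

The following remarks motivate the proof. The error $u=\log(\hat f/f)$ satisfies the likelihood inequality $P_nu\ge\int ue^uf$. For a small nonrandom $u$, Chernoff's bound gives this inequality a probability of at most about $\exp(-\frac n2\int u^2f)$. But $u$ is random and has a growing number of degrees of freedom, most of them irrelevant to $u(x)$. We show that the inequality nearly survives when $u$ is cut off outside a suitable random neighborhood of $x$. Only a bounded number of degrees of freedom then matter.

**3. Probabilities of error.** For $0\le L_0<L$ and $M\ge1$, let $\mathcal F=\mathcal F(L_0,M)$ be the set of densities $f=e^\varphi$, with $\varphi$ as in (2.1), such that

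$$|\psi^{(k)}|\le L_0,\qquad|\psi|\le M,\qquad [a_i-M^{-1},a_i+M^{-1}]\subset A_i\ \text{ if }\iota_i=1 .$$

The estimator does not use $L_0$ or $M$. For any estimator $\tilde f$ and any $t\ne0$, define

$$\alpha_n(\tilde f;f,x,t)=\Pr\nolimits_f\Big\{t^{-1}\log\frac{\tilde f(x)}{f(x)}\ge1\Big\},$$

where the logarithm is $-\infty$ if $\tilde f(x)\le0$. Positive $t$ corresponds to overestimation and negative $t$ to underestimation. The exponent of $\alpha_n$ will be

$$J(f,x,t)=\frac12\inf\Big\{\int_0^1v^2f:\ \log f+v\in\Phi,\ v(x)=t\Big\}.\tag{3.1}$$

To describe its size, fix $f$ and $x$ and put

$$B_h=[0,1]\cap[x-h,x+h],\qquad \mathcal E(h)=h^{2k}\int_{B_h}f,$$

$$\Lambda_h(y)=1+\iota_0\log_+\frac hy+\iota_1\log_+\frac h{1-y},\qquad \tau(h)=h^k\Lambda_h(x).$$

Terms with $\iota_i=0$ are omitted. Let $h_n$ solve $n\mathcal E(h_n)=1$, and put $r_n(f,x)=\tau(h_n)$. In the regular case $r_n\asymp n^{-k/(2k+1)}$, uniformly over $\mathcal F$ and $[0,1]$. Our first result is a finite-sample bound.

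**Theorem 1.** *Assume Condition 1, and fix $L_0<L$ and $M$. The following hold for all $f\in\mathcal F$ and all $x$, with constants that do not depend on $f$, $x$ or $n$.*

*(a) There are $c,C,\bar h>0$ such that $c\,\mathcal E(h)\le J(f,x,\pm\tau(h))\le C\mathcal E(h)$ for $0<h\le\bar h$.*

*(b) For every $\epsilon>0$ there are $C_\epsilon,\bar h_\epsilon>0$ such that, for $n\ge k$ and $0<|t|\le\tau(\bar h_\epsilon)$,*

$$\alpha_n(\hat f;f,x,t)\le C_\epsilon\exp\{-(1-\epsilon)\,nJ(f,x,t)\}.\tag{3.2}$$

A lower bound at an individual $f$ requires some restriction on the competing estimators, since one of them ignores the data and reports $f$. We require only a uniform version of (1.1).

**Condition 2** *(on an estimator $\tilde f$ and a sequence $\{x_n\}$). For every $L_0<L$, every $M$, and every sequence $\{f_n\}\subset\mathcal F(L_0,M)$,*

$$\log\{\tilde f(x_n)/f_n(x_n)\}=O_P\{r_n(f_n,x_n)\}\quad\text{under sampling from }f_n .$$

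**Theorem 2.** *Assume Condition 1. Then $\hat f$ satisfies Condition 2 for every $\{x_n\}$. Let $\{f_n\}\subset\mathcal F$, let $\{x_n\}$ be arbitrary, and suppose that $t_n\to0$ and $|t_n|/r_n(f_n,x_n)\to\infty$. Then*

$$\lim_{n\to\infty}\frac{-\log\alpha_n(\hat f;f_n,x_n,t_n)}{nJ(f_n,x_n,t_n)}=1,\tag{3.3}$$

*while every estimator $\tilde f$ that satisfies Condition 2 along $\{x_n\}$ has*

$$\limsup_{n\to\infty}\frac{-\log\alpha_n(\tilde f;f_n,x_n,t_n)}{nJ(f_n,x_n,t_n)}\le1 .\tag{3.4}$$

The competitor in (3.4) may be nonlinear, may take negative values, and may be designed for the given $f_n$, $x_n$ and $t_n$. The ratio $|t_n|/r_n$ may diverge arbitrarily slowly. When $t_n\to0$, its divergence is equivalent to $nJ(f_n,x_n,t_n)\to\infty$.

Next we evaluate $J$. For $|\mu|<L$ let

$$Q(\mu)=\inf\Big\{\int_{-\infty}^\infty w^2:\ w(0)=1,\ |\mu+w^{(k)}|\le L\Big\}.$$

Let $Q_\lambda(\mu)$ be the infimum of $\int_0^\infty W(z)^2z^{a_0}dz$ over functions $W(z)=\iota_0s\log z+w(z)$, $s$ real, with $W(\lambda)=1$ and $|\mu+w^{(k)}|\le L$.

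**Theorem 3.** *Assume Condition 1. Let $f\in\mathcal F$ be fixed, with $\psi^{(k)}$ continuous, and let $t\downarrow0$. For fixed $x\in(0,1)$,*

$$J(f,x,\pm t)\sim\tfrac12 f(x)\,Q(\pm\psi^{(k)}(x))\,t^{2+1/k}.\tag{3.5}$$

*For fixed $\lambda>0$, and also for $\lambda=0$ in the regular case,*

$$J(f,\lambda t^{1/k},\pm t)\sim\tfrac12e^{\psi(0)}Q_\lambda(\pm\psi^{(k)}(0))\,t^{2+(1+a_0)/k}.\tag{3.6}$$

**4. Smooth positive densities.** In the regular case, Theorem 1 gives, uniformly in $f\in\mathcal F$ and $x\in[0,1]$,

$$\Pr\Big\{n^{k/(2k+1)}\Big|\log\frac{\hat f(x)}{f(x)}\Big|\ge s\Big\}\le C\exp(-cs^{2+1/k}),\qquad 0<s\le c\,n^{k/(2k+1)}.$$

For $k=2$ this implies (1.1), with no condition on an interpolating cubic. For example, the density proportional to $e^{-5x}$ is covered for every $L$, although its cubic is negative at $1/2$.

For $k=2$ and $\mu=0$, the two extremal problems at $x\in(0,1)$ and $x=0$ have been solved. Zhao (1997) and Gao (2018, Lemma 2 and Theorem 3) give $Q(0)\approx2(0.76402)L^{-1/2}$ and $Q_0(0)\approx0.26672L^{-1/2}$. With Theorems 2 and 3 this yields (1.2). At the uniform density, an endpoint therefore needs about 5.73 times as many observations as an interior point to reach the same exponent.

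For the usual kernel estimators the exponent is of smaller order.

**Theorem 4.** *In the regular case, let $f\in\mathcal F$, $t_n\to0$ and $n|t_n|^{2+1/k}\to\infty$. If $\tilde f$ satisfies Condition 2 along $\{x_n\}$ for every value of $L$, then*

$$-\log\alpha_n(\tilde f;f,x_n,t_n)=o(n|t_n|^{2+1/k}).$$

*The hypothesis on $\tilde f$ holds in the following cases, where $h\asymp n^{-1/(2k+1)}$ is nonrandom.*

*(i) $\tilde f(x)=P_nK_{x,h}$, where $K_{x,h}$ vanishes outside $B_{Ch}$, $|K_{x,h}|\le C/h$, and $\int_0^1K_{x,h}\,\pi=\pi(x)$ for all polynomials $\pi$ of degree below $k$.*

*(ii) $k=2$, $x_n\equiv x\in(0,1)$, and $\tilde f$ is a transformation/kernel estimator whose kernel is a symmetric Lipschitz density supported on $[-1,1]$. Its data-based transformation $g$ is such that the suprema of $1/g'$, $g'$, $|g''|$ and $|g'''|$ are $O_P(1)$ along every sequence in every $\mathcal F(L_0,M)$.*

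Case (i) covers boundary kernels such as those of Rice (1984), and local polynomial projection estimators. Case (ii) describes the type of estimator studied by Marron and Ruppert.

One can guard against a wrong choice of $L$, or an interior zero, as follows. Take $k=2$ in the regular case and fix $L_0<L$. Let $G_0$ be the set of distribution functions on $[0,1]$ with a positive density $q$ such that $|(\log q)''|\le L_0$. Let $\tilde f$ be any estimator, for instance Algorithm D. Put $f^*=\hat f$ if the empirical distribution function is within $1/\log n$ of $G_0$ in supremum distance, and $f^*=\tilde f$ otherwise.

**Theorem 5.** *The estimator $f^*$ satisfies (1.1) at every continuous density at which $\tilde f$ does. For $f\in\mathcal F(L_0,M)$ it satisfies (1.1), and it also satisfies (3.3) whenever $n^{2/5}|t_n|\to\infty$ and $|t_n|\le1/\log n$.*

**5. Poles and zeros at the boundaries.** When $A_0$ and $A_1$ are proper intervals, the user need not decide whether an endpoint is a pole, a zero, or neither. Put $x_n^*=n^{-1/(2k+1+a_0)}$. By (A.1) below,

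$$r_n(f,x)\asymp\begin{cases}(x_n^*)^k\{1+\iota_0\log(x_n^*/x)\},&0<x\le x_n^*,\\ (nx^{a_0})^{-k/(2k+1)},&x_n^*\le x\le1/2 .\end{cases}$$

The logarithm comes from estimating $a_0$, and it is present even when the true value of an unknown $a_0$ is 0. A similar term occurs in Theorem 6 of Marron and Ruppert, where the exponent of the transformation is treated as nonrandom.

For example, take $k=2$, $L>9$ and $A_0=A_1=[-0.9,4]$. One estimator then covers both their parabolic density $(1-x)(1+3x)$ and their density $\frac12x^{-1/2}$, for which they use different algorithms. For the latter, at $x_n=\lambda|t_n|^{1/2}$, the optimal exponent is asymptotic to $\frac14Q_\lambda(0)\,n|t_n|^{9/4}$ throughout the range $n^{-4/9}\ll|t_n|\ll1$.

**6. Related work and concluding remarks.** The method of Marron and Ruppert was developed further by Zhang, Karunamuni and Jones (1999), Hall and Park (2002), and Karunamuni and Alberts (2005). Transformation toward uniformity on the whole support was studied by Ruppert and Cline (1994). Cheng, Fan and Marron (1997) and Gao (2018) find the best linear estimators at an endpoint under worst-case squared error. Minimax and adaptive rates on bounded domains are given by Bertin, El Kolei and Klutchnikoff (2019) and, for singular domains, by Bertin and Klutchnikoff (2026). The powers of $n$ in Section 5 parallel those of Gaïffas (2005) for regression with a degenerate design. These papers concern bias, variance or worst-case risk, and they do not identify the best error exponent at a given density.

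The closest results on error exponents that we know are those of Korostelev (1996) and Korostelev and Leonov (1996); see also Puhalskii and Spokoiny (1998). They obtain exact minimax exponents for a prescribed error size in Hölder regression. Theorem 2 instead holds at each density, and one estimator serves for all moderate error sizes and all locations. The criteria differ: an estimator tuned to a single $t_n$ may exceed the exponent $nJ$, but by (3.4) it must then give up Condition 2. Estimators of a mean that serve at many confidence levels were studied by Devroye, Lerasle, Lugosi and Oliveira (2016).

Several ideas in the proofs are borrowed. The lower bound uses the change of measure of Bahadur (1960). Ermakov (2025) gives moderate deviation versions of that bound for parameters and differentiable functionals. Kester and Kallenberg (1986) showed the role of exponential convexity in the large deviation optimality of maximum likelihood. The quantity (3.1) is an inverse modulus of continuity in the sense of Donoho and Liu (1991), localized at $f$ as in Cai and Low (2015). Maximum likelihood over smoothness balls was studied in global norms by Nickl (2007), and a recent preprint (arXiv:2612.09358) uses local perturbations to obtain sup-norm rates for least squares. Our cutoff argument is modeled on the energy estimates of elliptic regularity theory. The main new result is the upper bound (3.2) with its sharp constant.

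We do not know whether the upper limit on the exponents in Condition 1 is necessary. Our results do not cover $L_0=L$, and they do not give the constant in the mean squared error. Algorithm L is a convex program, but we have not studied it numerically.

## APPENDIX—Proofs

**Existence of $\hat\varphi$.** Almost surely the observations are distinct and lie in $(0,1)$. Write $\psi$ in (2.1) as its Taylor polynomial $\pi$ of degree $k-1$ at 0 plus a remainder. The remainders and the exponents range over compact sets.

Suppose that $\sup|\pi_m|\to\infty$, and pass to a subsequence on which $\pi_m/\sup|\pi_m|\to\pi_*\neq0$. If $\pi_*$ is positive somewhere, then $\int e^{\varphi_m}$ grows exponentially in $\sup|\pi_m|$, while $P_n\varphi_m$ grows at most linearly. Otherwise $P_n\pi_*<0$, because $\pi_*$ has at most $k-1$ zeros. In both cases the criterion tends to $-\infty$. A maximizer therefore exists, and it is unique by strict concavity. Since $\Phi$ is closed under adding constants, $\int e^{\hat\varphi}=1$.

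**Notation.** Fix $f=e^\varphi\in\mathcal F$ and $x$. Let $P$ be the law of $X_1$, and write $\|v\|^2=\int v^2f$ and $J(t)=J(f,x,t)$. Constants $c,C$ depend only on $k,L,A_0,A_1,L_0,M$. Further dependence on $\epsilon$ or $\eta$ is shown by a subscript.

Put $\ell_0(y)=\log y$ and $\ell_1(y)=\log(1-y)$. If $u=s_0\ell_0+s_1\ell_1+w$ with $w^{(k)}$ bounded on $[0,1]$, the decomposition is unique, and we write $s_i(u)=s_i$ and $Du=w^{(k)}$.

Let $d=1+\max(\{0\}\cup A_0\cup A_1)$. For $0<r\le1$, $\lambda\ge1$ and some $c_0>0$,

$$P(B_r)\asymp r(x+r)^{a_0}(1-x+r)^{a_1},\tag{A.1}$$

$$\lambda^{2k}\mathcal E(r)\le\mathcal E(\lambda r)\le C\lambda^{2k+d}\mathcal E(r),\tag{A.2}$$

$$\int_{B_{3r}}\exp(2c_0\Lambda_r)f\le CP(B_r),\tag{A.3}$$

$$\lambda^k\tau(r)\le\tau(\lambda r)\le\lambda^k(1+2\log\lambda)\tau(r).\tag{A.4}$$

Here (A.1) follows by integration, (A.2) follows from (A.1), and (A.4) follows from the definition of $\tau$. For (A.3), note that $\log_+(r/y)$ vanishes on $B_{3r}$ unless $x<4r$. In that case $P(B_r)\asymp r^{1+a_0}$, so $P[0,re^{-s}]\le Ce^{-(1+a_0)s}P(B_r)$ for $s\ge0$. The endpoint 1 is treated in the same way.

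Fix a smooth nonincreasing function $\xi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $0<R\le1$ define

$$\zeta_R(y)=\xi\Big(\frac{x-y}R\Big)\,\xi\Big(\frac{y-x}R\Big),$$

where the first factor is omitted if $x<3R$ and the second is omitted if $1-x<3R$. On $[0,1]$, $\zeta_R$ equals 1 on $B_R$ and 0 outside $B_{3R}$. Its derivatives vanish outside $B_{2R}\cap[R,1-R]$, and $|\zeta_R^{(j)}|\le CR^{-j}$ for $j\le k$. Also $\zeta_1\equiv1$.

Let $V(R)$ be the class of functions $v$ that vanish outside $B_{3R}$ and satisfy $|v|\le R^k\Lambda_R$ and $|Dv|\le3L$. By (A.3), $\|v\|^2\le C\mathcal E(R)$ on $V(R)$.

We need three lemmas. The first is a form of Ehrling's interpolation lemma.

**Lemma 1.** *Let $U_m(z)=s_m\log z+w_m(z)$ on $(0,1]$, with $w_m^{(k)}$ uniformly bounded. If $\int_0^1|U_m|\to0$, then $s_m\to0$ and $w_m\to0$ in $C^{k-1}[0,1]$.*

*Proof.* The Taylor remainders of the $w_m$ lie in a compact subset of $C^{k-1}$. The rest of $U_m$ is bounded in $L^1$ and lies in the span of $\log z,1,\dots,z^{k-1}$. Hence $(s_m,w_m)$ is relatively compact in $\mathbb R\times C^{k-1}$. Any limit $(s,w)$ has $s\log z+w\equiv0$, so it is $(0,0)$. ∎

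**Lemma 2.** *Let $0<\epsilon_1\le L$. The following holds for every $\eta>0$ below a threshold that does not depend on $f$, $x$ or $R$. Suppose that $0<R\le1$, $u\in\Phi-\varphi$, and*

$$\int_{B_r}|u|\le\eta\,r^{k+1}\quad\text{for all }r\ge R.\tag{A.5}$$

*Then $v=\zeta_Ru$ belongs to $V(R)$, $s_i(v)=\zeta_R(i)s_i(u)$, and*

$$|Dv(y)-\zeta_R(y)Du(y)|\le\epsilon_1\min\{1,(R/|y-x|)^k\}.\tag{A.6}$$

*If also $\int_{B_R}|u|\ge\eta(R/2)^{k+1}$, then $\|v\|^2\ge c_\eta\mathcal E(R)$.*

*Proof.* Write $s_i=s_i(u)$. Then $|s_i|\le C\iota_i$ and $|Du|\le2L$. Below, $\eta'\le1$ is a number that tends to 0 with $\eta$, uniformly in $u$, $f$, $x$ and $R$.

Let $\rho=(R+x)/4\le1/2$ and $U(z)=\rho^{-k}u(\rho z)$. Since $[0,\rho]\subset B_{R+x}$, (A.5) gives $\int_0^1|U|\le4^{k+1}\eta$. The $k$th derivative of $U-\rho^{-k}s_0\log z$ is $Du(\rho z)+s_1\ell_1^{(k)}(\rho z)$, which is bounded by $C$. By Lemma 1,

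$$|s_0|\le\eta'(R+x)^k,\qquad |u(y)|\le\eta'\rho^k\{1+\iota_0\log(\rho/y)\}\quad(y\le\rho).\tag{A.7}$$

If $y\in B_{3R}$ and $y\le R/4$, then $y\le\rho\le2R$, so $|u(y)|\le C\eta'R^k\Lambda_R(y)$. The symmetric statements hold at 1.

Now let $y\in B_{3R}\cap[R/4,1-R/4]$. Then $R+x\le17y$ and $R+1-x\le17(1-y)$. The bounds on $s_0$ and $s_1$ give $|u^{(k)}|\le C$ on $[y,y+R/8]\subset B_{4R}$. Applying Lemma 1 to this interval, after rescaling, gives

$$|u^{(j)}(y)|\le\eta'R^{k-j},\qquad0\le j<k.\tag{A.8}$$

Thus $|v|\le R^k\Lambda_R$ when $\eta$ is small.

Since $\zeta_R$ is constant near each endpoint, $s_i(v)=\zeta_R(i)s_i$. Leibniz's rule gives

$$Dv-\zeta_RDu=\sum_{j=1}^k\binom kj\zeta_R^{(j)}u^{(k-j)}+\sum_{i=0}^1\{\zeta_R-\zeta_R(i)\}s_i\ell_i^{(k)} .$$

The first sum vanishes outside $B_{2R}$, and by (A.8) it is bounded by $C\eta'$. Consider the term $i=0$ of the second sum. If $x\ge3R$, it vanishes unless $y\in B_{3R}$ and $y\ge x-2R\ge(R+x)/4$. There it is bounded by $C\eta'$, by (A.7). If $x<3R$, it vanishes unless $y\ge x+R$, and there it is bounded by $C\eta'(R/y)^k\le C\eta'(R/|y-x|)^k$. The term $i=1$ is symmetric. This proves (A.6) for small $\eta$, and hence $|Dv|\le3L$.

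For the last assertion, let $\nu\le1/2$. The points within $\nu R$ of an endpoint contribute at most $CR^{k+1}\nu\log(1/\nu)$ to $\int_{B_R}|u|$. Choose $\nu$, depending on $\eta$, to make this at most half of $\eta(R/2)^{k+1}$. On the rest of $B_R$, (A.1) gives $f\ge c_\eta P(B_R)/R$. The Cauchy–Schwarz inequality completes the proof. ∎

We record three consequences for $u\in\Phi-\varphi$.

First, suppose that $u(x)\ne0$ and $\int_0^1|u|\le\eta$. Define the *scale* $H$ of $u$ as the smallest $R\in\{1,\frac12,\frac14,\dots\}$ for which (A.5) holds. It exists because $r^{-k-1}\int_{B_r}|u|\to\infty$ as $r\to0$. The inequality in (A.5) fails for some $r\in[H/2,H)$, so all of Lemma 2 applies with $R=H$. Therefore

$$|u(x)|\le\tau(H),\qquad c_\eta\mathcal E(H)\le\|\zeta_Hu\|^2\le C\mathcal E(H).\tag{A.9}$$

Second, suppose that $\int_0^1|u|>\eta$. Then $v=\eta u/\int_0^1|u|$ lies in $\Phi-\varphi$ by convexity, and Lemma 2 with $R=1$ gives

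$$v\in V(1),\qquad \|u\|^2\ge\|v\|^2\ge c_\eta.\tag{A.10}$$

Third, suppose that (A.5) holds, $0<\epsilon<1$, and $\epsilon_1\le\epsilon(L-L_0)/2$. Then $v=(1-\epsilon)\zeta_Ru$ satisfies

$$\varphi+v\in\Phi,\qquad|D(\varphi+v)|\le L_1:=L-\epsilon(L-L_0)/2.\tag{A.11}$$

Indeed, $D(\varphi+v)$ is within $\epsilon_1$ of a convex combination of $D\varphi$ and $D(\varphi+u)$ that gives weight at least $\epsilon$ to $D\varphi$. Each exponent of $\varphi+v$ is a convex combination of the corresponding exponents of $\varphi$ and $\varphi+u$.

The last lemma bounds the process

$$\Gamma(v)=P_nv-\int ve^vf=(P_n-P)v-\int v(e^v-1)f .$$

We use the following consequence of Bousquet's (2002) form of Talagrand's inequality. Let $Z=\sup|(P_n-P)w|$ over a countable class of functions with $|w|\le b'$ and $Pw^2\le1$. Then, with probability at least $1-e^{-z}$,

$$Z\le \mathbf EZ+\sqrt{2z(1+4b'\mathbf EZ)/n}+\frac{2b'z}{3n}\le2\mathbf EZ+\sqrt{2z/n}+\frac{3b'z}n.\tag{A.12}$$

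**Lemma 3.** *Let $0<R\le1$ and $z>0$, let $m\ge2$ be an integer, and let $\sigma^2\ge m^{-2k}\mathcal E(R)$. Put $b=(2k/c_0)R^k\log(m/R)$. With probability at least $1-2e^{-z}$, every $v\in V(R)$ satisfies*

$$\Gamma(v)\le(\|v\|+\sigma)\,\Xi-\frac{\|v\|^2}{1+b}+C\sigma^2+\frac{Cbz}n,\qquad\text{where }\ \Xi=\sqrt{\frac{2z}n}+C\sqrt{\frac mn}+\frac{3bz}{n\sigma}.$$

*Proof.* Let $T=\{y\in B_{3R}:R^k\Lambda_R(y)\le b\}$, which is an interval because $\Lambda_R$ is convex. Let $T'=B_{3R}\setminus T$. By (A.3),

$$\int_{T'}e^{c_0\Lambda_R}f\le C(R/m)^{2k}P(B_R)\le C\sigma^2 .$$

Hence $\int_{T'}(|v|+v^2)f\le C\sigma^2$ for $v\in V(R)$, and $\mathbf E\exp\{c_0nP_n(\Lambda_R1_{T'})\}\le e^{Cn\sigma^2}$. By Markov's inequality, with probability at least $1-e^{-z}$,

$$|(P_n-P)(v1_{T'})|\le C\sigma^2+Cbz/n\quad\text{for all }v\in V(R).$$

Also, since $v(e^v-1)\ge v^2/(1+|v|)$,

$$\int v(e^v-1)f\ge\frac{\|v\|^2}{1+b}-C\sigma^2.$$

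It remains to bound $Z=\sup_{v\in V(R)}|(P_n-P)(v1_T)|/(\|v\|+\sigma)$. The functions involved form a class that is separable in the supremum norm, so (A.12) applies with $b'=b/\sigma$. It therefore suffices to show that $\mathbf EZ\le C\sqrt{m/n}$.

Divide $T$ into $m$ equal intervals $I$. On each of them, expand the nonlogarithmic part of $v$ about the left end. This gives $v1_T=\pi+\varrho$, where $\pi$ lies in the space spanned by $\ell_01_T$, $\ell_11_T$ and the piecewise polynomials of degree below $k$. That space has dimension at most $km+2$. The remainder $\varrho$ vanishes at the left end of each $I$ and has $|\varrho'|\le C(R/m)^{k-1}$ on $I$. Hence $\|\varrho\|\le C\sigma$ and $\|\pi\|\le\|v\|+C\sigma$.

Expansion in an orthonormal basis gives $\mathbf E\sup_{\|\pi\|\le1}|(P_n-P)\pi|\le\sqrt{(km+2)/n}$. For the remainder,

$$(P_n-P)(\varrho1_I)=\int_I\varrho'(y)\,(P_n-P)(I\cap[y,1])\,dy,\tag{A.13}$$

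so that

$$\mathbf E\sup_v|(P_n-P)\varrho|\le C(R/m)^k\sum_I\sqrt{P(I)/n}\le C\sigma\sqrt{m/n}.$$

Together these give the required bound on $\mathbf EZ$. ∎

**Proof of Theorem 1(a).** The function $J$ is convex and nonnegative with $J(0)=0$, so it is monotone on each half-line.

For the lower bound, use Lemma 2 with $\epsilon_1=L$ and a fixed $\eta$. Let $u\in\Phi-\varphi$ have $|u(x)|=\tau(h)$, where $h\le1$. Either (A.10) holds, or (A.9) holds and forces $H\ge h$. In both cases $\|u\|^2\ge c\mathcal E(h)$.

For the upper bound, let

$$w(y)=\xi\Big(\frac{|y-x|}h\Big)+\iota_01_{\{x<h\}}\,\xi\Big(\frac yh\Big)\log\frac hy+\iota_11_{\{1-x<h\}}\,\xi\Big(\frac{1-y}h\Big)\log\frac h{1-y}.$$

Then $w(x)=\Lambda_h(x)$, $|w|\le C\Lambda_h1_{B_{3h}}$, $|Dw|\le Ch^{-k}$ and $|s_i(w)|\le\iota_i$. For a small constant $c$, both functions $\pm ch^kw$ lie in $\Phi-\varphi$. By (A.3), $J(\pm c\tau(h))\le C\mathcal E(h)$ for $h\le1$. Replacing $h$ by $c^{-1/k}h$ and using (A.2) and (A.4) proves (a). ∎

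After halving $\bar h$, part (a), (A.2) and (A.4) give $J(2t)\le CJ(t)$ for $|t|\le\tau(\bar h)$. For $0<\epsilon\le1$, convexity gives $J((1+\epsilon)t)\le J(t)+\epsilon J(2t)$ and $J(t)\le J((1-\epsilon)t)+\epsilon J(2t)$. Therefore

$$(1-C\epsilon)J(t)\le J((1-\epsilon)t)\le J((1+\epsilon)t)\le(1+C\epsilon)J(t).\tag{A.14}$$

**Proof of Theorem 1(b).** It suffices to prove (3.2) for small $\epsilon$, with $1-C\epsilon$ in place of $1-\epsilon$. Let $\kappa=(2k+d)/(2k+1)$. Condition 1 implies $1\le\kappa<k$. Fix $\beta\in(0,\frac12)$ such that $p=\kappa+2\beta<k$.

We will choose constants depending on $\epsilon$ in the following order: $\delta$ and $\gamma$ in $(0,1)$, then $\epsilon_1$, $\eta$, $m_0$, $H_0$, $m$, and finally $N$ and $\bar h_\epsilon$. We may assume that $nJ(t)\ge N$, since otherwise (3.2) holds with $C_\epsilon=e^N$. Put $u=\hat\varphi-\varphi$ and $J'=J((1-\epsilon)t)$. By (A.14), $J'\ge J(t)/2$.

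*Step 1: a localized likelihood inequality.* Suppose that $u$ has scale $H=2^{-l}$. For $0\le j\le l$ let $R_j=2^jH$ and $v_j=\zeta_{R_j}u$. By Lemma 2, $v_j\in V(R_j)$. Define

$$\omega_0=1,\qquad\omega_j=\gamma2^{-jp}\ \ (j\ge1),\qquad\chi=\sum_{j=0}^l\omega_j\zeta_{R_j}.$$

Then $\chi\le2$. Given $y$, let $i$ be the least index with $|y-x|\le R_i$. Then $\chi(y)\ge\gamma2^{-ip}$. Since $p<k$, (A.6) gives

$$|D(\chi u)-\chi Du|(y)\le\epsilon_1\Big\{\sum_{j\ge i}2^{-jp}+\sum_{j<i}2^{-jp}2^{(j+1-i)k}\Big\}\le C\epsilon_12^{-ip}.$$

Choose $\epsilon_1\le\epsilon(L-L_0)/2$ so small that the right side is at most $(L-L_0)\chi(y)$, and take $\eta$ from Lemma 2. For $0\le\theta\le\frac12$,

$$|D(\hat\varphi-\theta\chi u)|\le(1-\theta\chi)L+\theta\chi L_0+\theta\chi(L-L_0)=L .$$

Each exponent of $\hat\varphi-\theta\chi u$ lies between those of $\hat\varphi$ and $\varphi$. Hence $\hat\varphi-\theta\chi u\in\Phi$.

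We may differentiate the criterion of Algorithm L along this segment, because $e^{\hat\varphi-\theta\chi u}\le\max(\hat f,f)$. The derivative at $\theta=0$ is nonpositive, so $P_n(\chi u)\ge\int\chi ue^uf$. Since $v_j$ lies between 0 and $u$, we have $v_je^u\ge v_je^{v_j}$. Therefore

$$\sum_{j=0}^l\omega_j\Gamma(v_j)\ge0.\tag{A.15}$$

*Step 2: one scale.* Fix a dyadic $H\le H_0$. Let $\Omega_H$ be the event that $u(x)/t\ge1$ and $u$ has scale $H$. On $\Omega_H$, (A.11) gives $\|v_0\|^2\ge2J'$. Combining this with (A.9),

$$\|v_0\|^2\ge S^2:=\max\{2J',\,c_\eta\mathcal E(H)\}.$$

Apply Lemma 3 at each $R_j$, with

$$m_j=\lceil m_02^{j\kappa}\rceil,\qquad\sigma_j=\delta2^{j\kappa/2}S,\qquad z_0=\tfrac12(1-\epsilon)^2nS^2,\qquad z_j=jnS^2\ \ (j\ge1).$$

Since $2k+d-2k\kappa=\kappa$, (A.2) gives $m_j^{-2k}\mathcal E(R_j)\le Cm_0^{-2k}2^{j\kappa}\mathcal E(H)$. This is at most $\sigma_j^2$ if the integer $m_0\ge2$ is large enough. The corresponding values of $b$ satisfy

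$$b_j\le CR_j^{\beta/2}\log m_j\le CH^{\beta/2}2^{j\beta/2}(j+\log m_0)\le\delta^22^{j\beta},$$

provided that the dyadic number $H_0$ is small enough. We require $N\ge m_0/\delta^2$, so that $m_0/n\le\delta^2S^2$.

Suppose that $\Omega_H$ occurs and that all these applications of Lemma 3 succeed. For $j=0$ we have $\Xi_0\le(1-\epsilon+C\delta)S$. Since $\|v_0\|\ge S$,

$$\Gamma(v_0)\le\|v_0\|^2\big\{(1+\delta)(1-\epsilon+C\delta)-(1+\delta^2)^{-1}+C\delta^2\big\}\le-\epsilon S^2/2$$

when $\delta$ is a small multiple of $\epsilon$. For $j\ge1$,

$$\Xi_j\le S\{\sqrt{2j}+C2^{j\kappa/2}+3j2^{j(\beta-\kappa/2)}\}\le C2^{j\kappa/2}S.$$

Maximizing the bound of Lemma 3 over $\|v\|$ gives

$$\Gamma(v_j)\le\tfrac14(1+b_j)\Xi_j^2+\sigma_j\Xi_j+C\sigma_j^2+Cjb_jS^2\le C2^{j(\kappa+\beta)}S^2 .$$

Thus $\sum_{j\ge1}\omega_j\Gamma(v_j)\le C\gamma S^2$, where $C$ does not depend on $\epsilon$ or on any of the constants being chosen. If $\gamma$ is a small multiple of $\epsilon$, this contradicts (A.15). Consequently

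$$\Pr(\Omega_H)\le2\sum_je^{-z_j}\le6\exp\{-\tfrac12(1-\epsilon)^2nS^2\}.$$

*Step 3: the sum over scales.* By (A.9), $\Omega_H$ is empty unless $C\mathcal E(H)\ge2J'$. Also $\mathcal E(2H)\ge4\mathcal E(H)$. Hence at most $C_\epsilon$ of the relevant scales have $c_\eta\mathcal E(H)\le2J'$. Along the remaining scales, $S^2$ exceeds $2J'$ and at least quadruples at each step. Since $nJ'\ge1$,

$$\sum_{H\le H_0}\Pr(\Omega_H)\le C_\epsilon\exp\{-(1-\epsilon)^2nJ'\}\le C_\epsilon\exp\{-(1-C\epsilon)nJ(t)\}.$$

*Step 4: large scales.* Put $\eta_1=\eta H_0^{k+1}$. If $u(x)/t\ge1$ and $\int|u|\le\eta_1$, then $u$ has scale at most $H_0$, and Step 3 applies.

Suppose instead that $\int|u|>\eta_1$, and let $v=\eta_1u/\int|u|$. By (A.10) with $\eta_1$ in place of $\eta$, we have $v\in V(1)$ and $c_{\eta_1}\le\|v\|^2\le C$. Differentiating the criterion along the segment from $\hat\varphi$ to $\varphi$ gives $P_nu\ge\int ue^uf$. As in Step 1, it follows that $\Gamma(v)\ge0$.

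Apply Lemma 3 with $R=1$, $\sigma=m^{-k}$ and $z=n\sigma^2$. If $n\ge m^{2k+1}$, then with probability at least $1-2e^{-z}$,

$$\Gamma(v)\le Cm^{-k}\log m-c_{\eta_1}/(C\log m).$$

Fix $m$ so large that the right side is negative. Then $\Pr\{\int|u|>\eta_1\}\le2\exp(-nm^{-2k})$.

Finally, by part (a) we can take $\bar h_\epsilon\le\bar h$ so small that $J(t)\le m^{-2k}$. We also require $N\ge m$. Then $nJ(t)\ge N$ implies $n\ge m^{2k+1}$, and the last probability is at most $2e^{-nJ(t)}$. ∎

**Proof of Theorem 2.** By (A.2), $\mathcal E(h)\ge ch^{2k+d}$ for $h\le1$, so $h_n\to0$ uniformly in $f$ and $x$. For fixed $\lambda\ge1$ and large $n$, Theorem 1 and (A.2) give

$$\Pr\{|\log\hat f(x)-\log f(x)|\ge\tau(\lambda h_n)\}\le C\exp(-c\lambda^{2k}).$$

With (A.4), this shows that $\hat f$ satisfies Condition 2.

Now drop the index $n$ from $f_n,x_n,t_n$, and define $h$ by $\tau(h)=|t|$. Then $h^k\le|t|\to0$. By (A.2), (A.4) and Theorem 1(a), the statements $|t|/r_n\to\infty$, $h/h_n\to\infty$, $n\mathcal E(h)\to\infty$ and $nJ(t)\to\infty$ are equivalent. Thus (3.3) follows from (3.2) and (3.4), and it remains to prove (3.4).

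Fix $0<\epsilon<\frac13$, and take $\eta$ from Lemma 2 with $\epsilon_1=\epsilon(L-L_0)/2$. By (A.14) there is $u\in\Phi-\varphi$ with

$$u(x)=(1+3\epsilon)t,\qquad\|u\|^2\le2(1+C\epsilon)J(t)\le C\mathcal E(h).$$

For small $h$ this excludes (A.10), so $u$ has a scale $H$. By (A.9) and (A.2), $h\le H\le C_\epsilon h$. The function $v=(1-\epsilon)\zeta_Hu$ satisfies (A.11), and

$$v\in V(H),\qquad v(x)/t\ge1+\epsilon,\qquad\|v\|^2\le2(1+C\epsilon)J(t).\tag{A.16}$$

Let $Z=\int e^vf$ and $q=e^vf/Z$. By (A.3) and Taylor's theorem,

$$|Z-1|\le CH^kP(B_H)=o(|t|),\qquad\int(ve^v-e^v+1)f=\tfrac12\|v\|^2+O\{H^k\mathcal E(H)\}.$$

Since $1-Z^{-1}-\log Z\le0$, for large $n$ we obtain

$$\int q\log\frac qf=\frac1Z\int(ve^v-e^v+1)f+\Big(1-\frac1Z-\log Z\Big)\le(1+C\epsilon)J(t).\tag{A.17}$$

We next apply Condition 2 at $q$. Since $\int|v|\to0$, Lemma 1 on each half of $[0,1]$ shows that $s_i(v)\to0$ and that the nonlogarithmic part of $v$ tends to 0 uniformly. With (A.11), this gives $q\in\mathcal F(L_1,2M)$ for large $n$.

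By (A.3), eventually $\int_{B_H}q\ge P(B_H)/2$, so $nH^{2k}\int_{B_H}q\to\infty$. Applying (A.2) to $q$, and then (A.4), gives $r_n(q,x)=o\{\tau(H)\}=o(|t|)$. Under sampling from $q$, therefore,

$$\log\{\tilde f(x)/f(x)\}=v(x)-\log Z+o_P(|t|).$$

Thus the event $\Omega=\{t^{-1}\log(\tilde f(x)/f(x))\ge1\}$ has $\Pr_q(\Omega)\to1$. The data processing inequality for Kullback–Leibler divergence gives

$$n\int q\log\frac qf\ \ge\ \Pr\nolimits_q(\Omega)\log\frac1{\Pr_f(\Omega)}-\log2 .$$

Combine this with (A.17), let $n\to\infty$, and then let $\epsilon\to0$. ∎

**Proof of Theorem 3.** We prove (3.6) first. Put $\rho=t^{1/k}$ and $\mu=\pm\psi^{(k)}(0)$. Associate with $W=\iota_0s\log z+w$ the function $v(y)=\pm tW(y/\rho)$. The derivative constraint on $\varphi+v$ becomes

$$|\pm\psi^{(k)}(\rho z)+w^{(k)}(z)|\le L,\qquad0<z<1/\rho.\tag{A.18}$$

Uniformly over functions $W$ that vanish outside a fixed bounded interval,

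$$\|v\|^2=\{e^{\psi(0)}+o(1)\}\,t^2\rho^{1+a_0}\int_0^\infty W^2z^{a_0}dz.\tag{A.19}$$

For the lower bound, take $v$ from (A.16), whose construction requires only that $t$ be small. The associated $W$ vanishes beyond some $T$ that does not depend on $t$, and $W(\lambda)\ge1$. Extend $W$ by zero to $(0,\infty)$. By (A.11) and the continuity of $\psi^{(k)}$, we have $|\mu+w^{(k)}|\le L$ on $(0,T+1)$ for small $t$. Beyond $T$, $w^{(k)}$ is a constant multiple of $z^{-k}$, so the constraint holds there as well. Since $|\mu|<L$, the function $W/W(\lambda)$ is admissible for $Q_\lambda(\mu)$. Now use (A.16) and (A.19), and let $\epsilon\to0$.

For the upper bound, let $W$ be admissible with a finite integral. Since $\int_1^\infty z^{a_0}dz=\infty$, we have $\int_T^{T+1}|W|\to0$ along some sequence $T\to\infty$. By Lemma 1, $W$ and its first $k-1$ derivatives tend to 0 on these intervals. For large $T$ in the sequence, put

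$$\tilde W(z)=(1-\epsilon)\,\xi(z-T+1)W(z).$$

This function has bounded support, and $\tilde W(\lambda)=1-\epsilon$. By the Leibniz formula in the proof of Lemma 2, its nonlogarithmic part $\tilde w$ satisfies $|\mu+\tilde w^{(k)}|\le L_1$, and $\tilde w^{(k)}(z)\to0$ as $z\to\infty$.

Hence $\tilde w$ satisfies (A.18) for small $t$. For bounded $z$ this follows from the continuity of $\psi^{(k)}$, and for large $z$ it follows from $|\psi^{(k)}|\le L_0$. The exponent $a_0$ changes by $O(\iota_0t)$, so it remains in $A_0$, and $a_1$ is unchanged. Thus (A.19) applied to $\tilde W$ bounds $2J(\pm(1-\epsilon)t)$ from above. Since $|\tilde W|\le|W|$, (A.14) completes the proof of (3.6).

For (3.5), use $v(y)=\pm tW((y-x)/\rho)$ with no logarithmic term, and cut off at both ends. The right side of (A.19) becomes $\{f(x)+o(1)\}t^2\rho\int W^2$, and the argument is otherwise unchanged. ∎

**Proof of Theorem 4.** Apply (3.4) with any $L'>L$ in place of $L$. The function $t_n\xi(|y-x_n|/\rho)$, with $\rho=C\{|t_n|/(L'-L_0)\}^{1/k}$, is admissible in (3.1). Hence the corresponding $J$ is at most $C(L'-L_0)^{-1/k}|t_n|^{2+1/k}$, where $C$ does not depend on $L'$. Let $L'\to\infty$.

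It remains to check (i) and (ii). On each $\mathcal F(L_0,M)$ the densities are bounded away from 0, and their derivatives of orders 0 to $k$ are uniformly bounded. It is therefore enough to bound the absolute error. In case (i) the bias is $O(h^k)$ and the variance is $O\{(nh)^{-1}\}$, uniformly.

In case (ii) we may restrict attention to the event that the four suprema are at most a constant $C'$. For large $n$, reflection then has no effect at $x$. Thus, with $K$ the kernel,

$$\tilde f(x)=P_nw_g,\qquad w_g(y)=g'(x)h^{-1}K\{(g(x)-g(y))/h\}.$$

The transformed density has a bounded second derivative, so $Pw_g=f(x)+O(h^2)$ uniformly over such $g$. Moreover, $w_g$ vanishes outside $B_{C'h}$ and $w_g'=O(h^{-2})$. By (A.13) with $I=B_{C'h}$, we have $\mathbf E\sup_g|(P_n-P)w_g|=O\{(nh)^{-1/2}\}$. ∎

**Proof of Theorem 5.** Let $F$ be the distribution function of a continuous density $f$, and let $F_n$ be the empirical distribution function. We use the inequality $\Pr\{\sup|F_n-F|>s\}\le2e^{-2ns^2}$ of Massart (1990).

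If $F\in G_0$, then $f\in\mathcal F(L_0,M)$ for some $M$, and $\Pr(f^*\ne\hat f)\le2\exp(-2n/\log^2n)$. Hence (1.1) follows from Theorem 2. So does (3.3), because $nJ\le Cn|t_n|^{5/2}=o(n/\log^2n)$.

If $F\notin G_0$, then $F$ is at a positive distance from $G_0$. To see this, suppose that members of $G_0$ with densities $e^{\psi_m}$ converge uniformly to $F$. Each $\psi_m$ is a linear function plus a remainder from a compact subset of $C^1$. The slopes are bounded, since otherwise the mass would concentrate at an endpoint along a subsequence. The intercepts are then bounded by normalization. A subsequence of the $\psi_m$ converges in $C^1$, which gives $F\in G_0$, a contradiction. Therefore $f^*=\tilde f$ with probability tending to 1. ∎
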